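# Noisy Feature Mixup Without a Small Parameter

Claude

*Autonomous unpublished manuscript*

## Abstract

Noisy Feature Mixup (NFM) trains a network on noisy convex combinations of features. Lim et al. showed that its loss contains a Jacobian penalty when the network is fixed and twice differentiable and the mixing and noise levels tend to zero. We prove that NFM controls the Jacobian at the levels actually used, uniformly over deep ReLU networks of any width. After normalizing by the weight norms, a Jacobian penalty of size $x$ raises the loss by at least $x^{3+o(1)}$ at fixed depth, and the exponent $3$ is optimal. At depth $D$, the smallest possible increase is $x\exp(-\Theta(\log(1/x)+\sqrt{D\log(1/x)}))$. We also bound the exact adversarial loss at the augmented samples by the NFM loss, with an explicit remainder, and determine the largest attack radius for such a bound up to logarithmic factors.

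## 1 Introduction

Data augmentation is often explained by showing that it acts like a penalty on the derivatives of the model. This explanation has been given for noise injection [4], for mixup [2, 5], and for their combination, Noisy Feature Mixup [1]. The main theorem of [1] multiplies the mixing and noise levels by a parameter $\epsilon$ and expands the loss to second order. Its companion theorem compares the expansion with an adversarial loss.

Both results fix the network and let $\epsilon\to0$. Training fixes $\epsilon=1$ and varies the network. A ReLU network can then place many kinks within the range of the perturbation, and the Taylor remainder can be as large as the penalty. In this paper, we determine how much regularization survives.

**Contributions.**

- We bound the regularizing effect of NFM from below, and for Gaussian noise from above, in terms of a Jacobian penalty. The bounds hold at all mixing and noise levels, for ReLU and smooth activations. Their constants do not depend on the width, the dimension or the number of classes (Theorem 1). As $\epsilon\to0$, our penalty reduces to that of [1] (Proposition 1).
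- We bound the exact worst-case loss of the trained network around the augmented samples, with an explicit remainder (Theorem 2).
- We give matching examples for the exponent, the dependence on depth and the attack radius (Theorems 3 and 4).

All proofs are in the Supplementary Material (**SM**).

**Notation.** $\|\cdot\|$ is the Euclidean or spectral norm, $\odot$ is the coordinatewise product, and $\mathbf 1$ is the all-ones vector. We set $u_\pm:=\max\{\pm u,0\}$ and $M_\lambda(a,b):=\lambda a+(1-\lambda)b$. We write $\nabla f(z)v$ for the derivative of $f$ at $z$ in direction $v$. For $0<r<1/2$,
$$\kappa_r:=\frac{2\sin(\pi r)}{(1-2r)^2},\qquad m_r:=1+\min\{\kappa_r,2\kappa_r^2\}.$$

## 2 Related Work

**Regularization.** Taylor analyses of noise injection go back to Bishop [4]; see [7] for hidden layers. Second-order expansions for mixup appear in [5, 6], and [1, 8] extend them to noisy versions of manifold mixup [3]. Zou et al. [9] expand the mixup loss to arbitrary order. The remainders in [1, 5, 8, 9] are controlled only in a limit, for a fixed and sufficiently differentiable model. The exact nonnegative gap that we study was used for generalized linear models by Wager et al. [10]. We know of no earlier width-independent lower bound on this gap in terms of the Jacobian of a deep network.

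**Robustness.** The adversarial bounds in [1, 5, 8, 11] compare Taylor polynomials. Randomized smoothing [12] gives certificates at finite radius, but for a classifier that averages over the noise. Our bound concerns a single evaluation of the network, and the adversary may see the noise.

**Truncation and Lipschitz networks.** Bourdaud and Meyer [13] and Oswald [14] proved that $u\mapsto u_+$ is bounded on the Sobolev space $H^s$ for $1<s<3/2$. We need a version whose constant is $1+O((s-1)^2)$, which we derive from the periodic form of an identity in Musina and Nazarov [15]. Rotating a pair of Gaussian vectors is a device of Maurey and Pisier [16].

Goujon [19] showed that spectrally constrained ReLU networks of unbounded depth approximate all $1$-Lipschitz maps, so some dependence on depth must be expected. Our depth example combines Telgarsky's sawtooth [17] with the approximation of $|x|$ by small rotations in Murari et al. [18, Appendix A].

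## 3 Noisy Feature Mixup

Let $(x_i,y_i)_{i\le n}$ be the training set, and split the model at layer $k$ as $f_k\circ g_k$. The NFM loss is an average of losses $L_n^{NFM(k)}$ over the eligible layers, so we treat one layer at a time. Write $z_i:=g_k(x_i)\in\mathbb R^d$ and $f:=f_k:\mathbb R^d\to\mathbb R^K$. The map $g_k$ is arbitrary. The loss $L_n^{NFM(k)}$ is the expected output of the following procedure.

1. Draw independent uniform indices $i,j$, a weight $\lambda\sim Beta(\alpha,\beta)$, and noise $\xi=(\xi^{add},\xi^{mult})$.
2. Form $\tilde z=(\mathbf 1+\sigma_{mult}\xi^{mult})\odot M_\lambda(z_i,z_j)+\sigma_{add}\xi^{add}$.
3. Return $l(f(\tilde z),M_\lambda(y_i,y_j))$.

**Losses.** We take $l(u,y)=h(u)-y^Tu$ with $h\in C^2$ and $0\preceq\nabla^2h\preceq HI$. This covers the logistic loss ($H=1/4$) and cross-entropy with any number of classes ($H=1/2$).

The labels can be unmixed as in [5, 1]. Split the loss into its $y_i$ and $y_j$ parts, and exchange $i$ and $j$ in the second. This gives
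$$L_n^{NFM(k)}=\mathbb E\,l(f(U),y_i),\qquad U:=(\mathbf 1+\sigma_{mult}\xi^{mult})\odot M_{1-t}(z_i,z_j)+\sigma_{add}\xi^{add},\tag{1}$$
where $t\in(0,1)$ is independent of $(i,j,\xi)$ and has density
$$\nu(t)\propto t^{\alpha-1}(1-t)^\beta+t^{\beta-1}(1-t)^\alpha.$$

**Noise.** The two parts of $\xi$ are independent, centered and square integrable. We assume that there is a companion $\xi'$ such that $(\xi,\xi')$ has the same law as
$$(\xi\cos\theta+\xi'\sin\theta,\ -\xi\sin\theta+\xi'\cos\theta)\quad\text{for every }\theta.$$
The pair is drawn independently of $(i,j,t)$. For Gaussian noise, we take $\xi'$ to be an independent copy.

Independent symmetric unimodal coordinates, such as uniform or Laplace ones, also qualify. By Khinchin's theorem, each is a random multiple of a uniform variable on $[-1,1]$. That variable is the first coordinate of a uniform point on the sphere $S^2$, and the second coordinate supplies its companion.

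**Networks.** A *layer* is a map $z\mapsto Az+B(Wz+b)+c$ with the ReLU applied to the bracket, that is,
$$z\mapsto Az+B(Wz+b)_++c.$$
Its *norm* is $\|A\|+\|B\|\|W\|$. For $D\ge1$, let $\mathcal N(D,\Lambda)$ consist of the compositions of $D$ layers whose norms have product at most $\Lambda$, together with their pointwise limits. Widths are unrestricted, and all members are $\Lambda$-Lipschitz. Since the identity is a layer of norm one, the classes increase with $D$. Convolutions, residual connections and max-pooling can be written with such layers.

Limits cover every activation $\phi$ whose derivative has bounded variation, including softplus, tanh and GELU. Indeed, with $\mu=\phi''$ and $a=\phi'(-\infty)$,
$$\phi(x)=\phi(0)+ax+\int[(x-c)_+-(-c)_+]\,d\mu(c).$$
Discretize $\mu$ into masses $\mu_q$ and stack the matrices $|\mu_q|^{1/2}W$. This places $B\phi(Wz+b)$ in $\mathcal N(1,(|a|+|\mu|(\mathbb R))\|B\|\|W\|)$.

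## 4 Theory

Subsection 4.1 recalls the expansion of [1] and explains why it cannot be uniform. Subsection 4.2 states our main theorem, and Subsection 4.3 treats adversarial perturbations.

### 4.1 NFM: Beyond the Small Parameter Regime

Define
$$J(z;v):=\tfrac12(\nabla f(z)v)^T\,\nabla^2h(f(z))\,(\nabla f(z)v)$$
and $e:=t(z_j-z_i)+\sigma_{mult}\xi^{mult}\odot z_i+\sigma_{add}\xi^{add}$. Theorem 1 of [1] multiplies $t,\sigma_{add},\sigma_{mult}$ in (1) by $\epsilon$ and gives
$$L_n^{NFM(k)}=L_n^{std}+\epsilon R_1+\epsilon^2\tilde R_2+\epsilon^2\tilde R_3+o(\epsilon^2).\tag{2}$$
Here $L_n^{std}=\mathbb E\,l(f(z_i),y_i)$, and $\tilde R_2=\mathbb E J(z_i;e)$ is the Jacobian penalty. With $a_i:=\nabla h(f(z_i))-y_i$, the other terms are $R_1=\mathbb E\,a_i^T\nabla f(z_i)e$ and $\tilde R_3=\frac12\mathbb E\,a_i^T\nabla^2f(z_i)[e,e]$. They can have either sign.

**Remark 1.** The remainder in (2) is not uniform, even on $\mathcal N(1,\sqrt{18})$. Take the logistic loss and standard Gaussian noise with $\sigma_{add}>0$. Let $f$ apply a translate of
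$$\operatorname{hat}_w(x):=(w-|x|)_+=(x+w)_+-2x_++(x-w)_+$$
to the first coordinate, with $z_1$ in the middle of one slope. Fix $\epsilon$ and let $w\to0$. Then $L_n^{NFM(k)}-L_n^{std}\to0$, $\tilde R_3=0$ and $R_1(f)+R_1(-f)\to0$, while $\tilde R_2$ has a positive limit. So the remainder has order at least $\epsilon^2$ for $f$ or for $-f$.

Thus NFM does not uniformly control the Jacobians at the training points. We evaluate them at the augmented samples instead.

### 4.2 Implicit Regularization of NFM

Let $\bar f_{ij}:=\mathbb E[f(U)\mid i,j]$. Define the fitting term and the regularization gap by
$$\bar L:=\mathbb E\,l(\bar f_{ij},y_i),\qquad G:=L_n^{NFM(k)}-\bar L .$$
Jensen's inequality gives $G\ge0$.

The mixing direction needs a weight. Draw $(t,s)$ uniformly from the region under the graph of $\nu$, and let $(t_-,t_+)$ be the component of $\{\nu>s\}$ that contains $t$. Given this interval, $t$ is uniform on it. Set
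$$\omega(t):=\frac{c_\nu}{2}\,\mathbb E[(t-t_-)(t_+-t)\mid t],$$
with $c_\nu$ chosen so that $\mathbb E\,\omega(t)=\mathbb E\,t^2$. The constant $c_\nu$ depends only on $\alpha,\beta$. When $\alpha,\beta\le1$, the density decreases, so $t_-=0$ and $c_\nu=4$.

The perturbation directions are
$$V^{mix}:=\sqrt{\omega(t)}\,(\mathbf 1+\sigma_{mult}\xi^{mult})\odot(z_j-z_i),$$
$$V^{noise}:=\sigma_{mult}\xi'^{\,mult}\odot M_{1-t}(z_i,z_j)+\sigma_{add}\xi'^{\,add}.$$
Our Jacobian penalty $\mathcal R$, and the bound $Q$ on it that follows from the weight norms alone, are
$$\mathcal R:=\mathbb EJ(U;V^{mix})+\mathbb EJ(U;V^{noise}),\qquad Q:=\frac{H\Lambda^2}{2}\,\mathbb E\big[\|V^{mix}\|^2+\|V^{noise}\|^2\big].$$
These directional derivatives exist almost surely (see **SM** B).

**Theorem 1.** *Let $\alpha,\beta>0$, $\sigma_{add},\sigma_{mult}\ge0$ and $f\in\mathcal N(D,\Lambda)$.*

*(a) If $\mathcal R>0$ and $\rho:=Q/\mathcal R\ge1$, then*
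$$L_n^{NFM(k)}\ \ge\ \bar L+\frac{\mathcal R}{(1+c_\nu)\,\Phi_D(\rho)},\qquad \Phi_D(\rho):=\inf_{0<r<1/2}\big(\rho\,m_r^D\big)^{1/r}.$$
*For an absolute constant $C$,*
$$\Phi_D(\rho)\le\min\Big\{C^D\rho^2(1+\log\rho)^{4D},\ \exp\big(C\log\rho+C\sqrt{D\log\rho}\big)\Big\}.\tag{3}$$

*(b) If the noise is Gaussian, then $L_n^{NFM(k)}\le\bar L+C_{\alpha,\beta}\sqrt{\mathcal RQ}$, where $C_{\alpha,\beta}$ depends only on $\alpha,\beta$.*

For Gaussian noise and fixed $D,\alpha,\beta$, the theorem gives
$$(\mathcal R/Q)^{3+o(1)}\ \le\ G/Q\ \le\ C_{\alpha,\beta}(\mathcal R/Q)^{1/2}\qquad\text{as }\mathcal R/Q\to0 .$$
The normalized gap tends to zero exactly when the normalized penalty does, even if the weights, widths, dimension and data all vary. Setting the noise levels to zero gives the same conclusions for mixup and manifold mixup.

The next result connects our quantities with (2).

**Proposition 1.** *Suppose that $f$ is also $C^2$ near each $z_i$. Multiply $t,\sigma_{add},\sigma_{mult}$ and $\sqrt{\omega(t)}$ by $\epsilon$, and let $R_0:=(\mathbb Et)^2\,\mathbb EJ(z_i;z_j-z_i)$. Then, up to $o(\epsilon^2)$,*
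$$\bar L=L_n^{std}+\epsilon R_1+\epsilon^2(\tilde R_3+R_0),\qquad G=\epsilon^2(\tilde R_2-R_0),\qquad\mathcal R=\epsilon^2\tilde R_2 .$$

So $\mathcal R$ extends the penalty of [1] to finite levels, and $\bar L$ absorbs the terms of indefinite sign.

### 4.3 Robustness of NFM

Consider an adversary who perturbs the augmented features after seeing them:
$$L^{adv}(\eta):=\mathbb E\max_{\|\delta\|\le\eta}l(f(U+\delta),y_i).$$

**Theorem 2.** *Let $f\in\mathcal N(D,\Lambda)$ and suppose $l(\cdot,y_i)\ge0$ for all $i$. Let $\xi^{add}$ be standard Gaussian, with $\sigma:=\sigma_{add}>0$. For all $\eta>0$, $0<a\le1$ and $0<r<1/2$,*
$$\sqrt{L^{adv}(\eta)}\le\sqrt{(1+a)L_n^{NFM(k)}}+\frac{14D\,m_r^{D/2}}{1-2r}\sqrt{Hd}\,\Lambda\sigma\Big(\frac{\eta}{a\sigma}\Big)^{1+r}.$$

Theorem 2 of [1] assumes binary labels, centered features, correctly classified training data and a homogeneity identity for the network. None of these is needed here.

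To read off a radius, suppose $Y:=\Lambda\sigma\sqrt d\ge e^4$ and take $r=1/2-1/\log Y$. Then $m_r\le\log^2Y$. For $0<c\le1$, the remainder is at most $14cD\sqrt H$ at
$$\eta=\frac{ca}{(\log Y)^{D+1}}\Big(\frac{\sigma}{\Lambda^2d}\Big)^{1/3}.\tag{4}$$
Lipschitz continuity alone gives $\sqrt{L^{adv}(\eta)}\le\sqrt{L_n^{NFM(k)}}+\sqrt{H/2}\,\Lambda\eta$, hence a radius of order $1/\Lambda$. Up to logarithms, (4) is larger by the factor $(\sigma\Lambda/d)^{1/3}$ once $\sigma\Lambda>d$.

The attacks cannot be centered at the clean features. A tall, thin hat at a training point makes the clean loss arbitrarily large and barely changes the NFM loss.

A guarantee at the clean inputs does follow after freezing the augmentation. Let $k=0$ and suppose $\|\mathbf 1+\sigma_{mult}\xi^{mult}\|_\infty\le M$ almost surely. Since $(j,t,\xi)$ is independent of $i$, some realization of it defines a deterministic network
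$$\hat f(x):=f\big((\mathbf 1+\sigma_{mult}\xi^{mult})\odot M_{1-t}(x,x_j)+\sigma\xi^{add}\big)$$
that satisfies
$$\frac1n\sum_{i=1}^n\max_{\|\delta\|\le\eta/M}l(\hat f(x_i+\delta),y_i)\le L^{adv}(\eta).$$
Only the first layer of $\hat f$ differs from that of $f$.

## 5 Optimality Results

In this section, the loss is logistic with labels in $\{0,1\}$, both noises are standard Gaussian, and $\sigma_{add}>0$. The training set is arbitrary.

### 5.1 The Jacobian Penalty

Let $S_D(\rho)$ be the supremum of $\mathcal R/G$ over all $\Lambda>0$ and $f\in\mathcal N(D,\Lambda)$ with $Q\le\rho\mathcal R$. Theorem 1 gives $S_D(\rho)\le(1+c_\nu)\Phi_D(\rho)$.

**Theorem 3.** *There are $c,\rho_0>0$, depending only on the features and the NFM parameters, such that for all $D\ge1$ and $\rho\ge\rho_0$,*
$$S_D(\rho)\ge c\max\Big\{\rho^2,\ \exp\Big(\tfrac1{15}\sqrt{D\log\rho}\Big)\Big\}.$$
*Consequently $S_D(\rho)=\rho^{2+o(1)}$ at each fixed depth. For large $\rho$, uniformly in $D$,*
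$$\log S_D(\rho)=\Theta\big(\log\rho+\sqrt{D\log\rho}\big).$$

### 5.2 The Attack Radius

**Theorem 4.** *For every $T\ge1$ there is a constant $C$, depending only on $T$, the noise levels and $\max_i\|z_i\|_\infty$, with the following property. For every $\Lambda\ge C$, some $f\in\mathcal N(2,\Lambda)$ has*
$$L_n^{NFM(k)}<1\qquad\text{and}\qquad L^{adv}\big(C(\Lambda^2\min\{d,\Lambda\})^{-1/3}\big)\ge T.$$

At fixed depth $D\ge2$ and fixed noise levels, the largest radius at which the NFM loss uniformly controls $L^{adv}$ is therefore $\max\{\Lambda^{-1},(\Lambda^2d)^{-1/3}\}$, up to logarithmic factors.

## 6 Conclusion

NFM penalizes the Jacobians of deep ReLU networks at finite mixing and noise levels. The uniform guarantee is cubic in the normalized penalty, and our examples show that this weakening of the Taylor prediction is unavoidable.

Three limitations remain. The upper and lower bounds at fixed depth differ by logarithmic factors. Our noise assumption excludes discrete noise, which [1] allows. Finally, the bounds use the product of the layer norms, which may be pessimistic for the networks found by training.

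---

# Supplementary Material (SM)

**Organizational Details.**

- Section A studies a network along a single ellipse.
- Section B writes the NFM distribution as a mixture of ellipses and proves Theorem 1 and Proposition 1.
- Section C proves Theorem 2.
- Section D proves Theorems 3 and 4.

**Notation.** For $2\pi$-periodic functions, $\oint$ is the average over a period, and $\|u\|_{L^2}^2:=\oint\|u\|^2$. In terms of Fourier coefficients,
$$[u]_a^2:=\sum_{q\ne0}|q|^{2a}\|\hat u(q)\|^2,$$
with associated bilinear form $\langle\cdot,\cdot\rangle_a$. In Sections A–C, we fix $0<r<1/2$ and put $s:=1+r$, $\kappa:=\kappa_r$ and $m:=m_r$.

An *ellipse* is a possibly degenerate curve $\gamma(\theta)=c+a\cos\theta+b\sin\theta$. Let $\mathcal P$ be the continuous periodic real functions that have this form on each of finitely many arcs. This class is closed under linear combinations and positive parts. Its members have $\hat u(q)=O(q^{-2})$, so $[u]_s<\infty$.

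We use one standard fact twice. If $\psi\ge0$ is $C^2$ and $\nabla^2\psi\preceq HI$, then evaluating $\psi$ at $u-\nabla\psi(u)/H$ gives
$$\|\nabla\psi(u)\|^2\le2H\psi(u).\tag{5}$$

## A ReLU Networks Along Ellipses

We start with a Hardy inequality whose constant stays bounded as $r\to0$.

**Lemma 1.** *Let $u\in\mathcal P$ vanish on a nonempty finite subset $Z$ of the circle. Let $\Delta_-(x)$ and $\Delta_+(x)$ be the distances from $x$ to the preceding and the following point of $Z$. Then*
$$\|u/\Delta_\pm^{s}\|_{L^2}\le\frac{2(2/3)^r}{1-2r}[u]_s,\qquad\|u'/\Delta_\pm^r\|_{L^2}\le\frac3{1-2r}[u]_s .$$

*Proof.* By reflection, it suffices to treat $\Delta:=\Delta_-$. Identify each arc between consecutive points of $Z$ with an interval $(0,\ell)$, so that $\Delta(x)=x$. For $w\in L^2$, define on each arc
$$g(x):=\frac1x\int_0^xw,\qquad Tw:=w-g.$$
Integrating $(x|g|^2)'=|w|^2-|Tw|^2$ gives $\|Tw\|_{L^2}\le\|w\|_{L^2}$. For smooth $w$, we have $Tw(x)/x=\int_0^1a\,w'(ax)\,da$. Minkowski's inequality then gives $\|\Delta^{-1}Tw\|_{L^2}\le\frac23\|w'\|_{L^2}$.

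Let $w$ be a trigonometric polynomial, and put $w_\zeta:=\sum_{q\neq0}|q|^{r-\zeta}\hat w(q)e^{\mathrm iq\theta}$. The $L^2$-valued function $\zeta\mapsto\Delta^{-\zeta}Tw_\zeta$ is bounded and continuous on $0\le\operatorname{Re}\zeta\le1$ and holomorphic inside. Its norm is at most $[w]_r$ on the left boundary and $\frac23[w]_r$ on the right. Since $T$ annihilates constants, the three lines theorem at $\zeta=r$ yields
$$\|\Delta^{-r}Tw\|_{L^2}\le(2/3)^r[w]_r.\tag{6}$$
The $L^2$-continuity of $T$ and Fatou's lemma extend (6) to all $w$ with $[w]_r<\infty$.

Now take $w=u'$. Then $g=u/x$ is bounded, $g(\ell)=0$ and $xg'=Tw$. Integration by parts gives
$$\int_0^\ell g^2x^{-2r}\,dx=-\frac2{1-2r}\int_0^\ell g\,(Tw)\,x^{-2r}\,dx.$$
Sum over the arcs and apply Cauchy–Schwarz and (6) to obtain the first claim. The second follows from $u'=g+Tw$. ∎

**Lemma 2.** *Every $u\in\mathcal P$ satisfies $[u_+]_s^2\le m[u]_s^2$. Consequently, for $f\in\mathcal N(D,\Lambda)$ and any ellipse $\gamma$,*
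$$[f\circ\gamma]_s^2\le m^D\Lambda^2\oint\|\gamma'\|^2.\tag{7}$$

*Proof.* We may assume that $u$ takes both signs. Choose a finite set $Z$ of zeros such that $u$ does not change sign between consecutive points of $Z$. We use the classical integral
$$|q|^{2s}=c_s\int_{\mathbb R}\frac{\cos(qx)-1+q^2x^2/2}{|x|^{1+2s}}\,dx,\qquad c_s=\frac{\Gamma(1+2s)\sin(\pi r)}{\pi}.$$
Insert it into $\langle u_+,u_-\rangle_s$. Fubini's theorem applies because the integrand is nonnegative and $[u_\pm]_s<\infty$. Since $u_+u_-=0$ and $u_+'u_-'=0$ almost everywhere, only the cosine contributes. As in [15],
$$\langle u_+,u_-\rangle_s=c_s\oint\!\int_{\mathbb R}\frac{u_+(x)u_-(y)}{|x-y|^{1+2s}}\,dy\,dx.$$

Consider the part with $y>x$. Where the integrand is nonzero, a point of $Z$ lies between $x$ and $y$, so $y-x\ge\Delta_+(x)+\Delta_-(y)$. For fixed $x$, integration over this region gives
$$\int\frac{\Delta_-(y)^{s-1/2}}{(y-x)^{1+2s}}\,dy\le\int_0^\infty\frac{a^{s-1/2}\,da}{(a+\Delta_+(x))^{1+2s}}=b_s\,\Delta_+(x)^{-s-1/2},$$
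where $b_s:=\Gamma(s+\frac12)^2/\Gamma(1+2s)$. The symmetric estimate holds for fixed $y$, and periodicity lets us exchange the roles of the two integration variables.

Apply Cauchy–Schwarz with the weight $(\Delta_-(y)/\Delta_+(x))^{s-1/2}$ on $u_+(x)^2$ and its reciprocal on $u_-(y)^2$. Treating $y<x$ in the same way, we obtain
$$\langle u_+,u_-\rangle_s\le c_sb_s\Big(\|u_+/\Delta_+^s\|_{L^2}\|u_-/\Delta_-^s\|_{L^2}+\|u_+/\Delta_-^s\|_{L^2}\|u_-/\Delta_+^s\|_{L^2}\Big).$$
Log-convexity gives $\Gamma(\frac32+r)\le(\frac32)^r\Gamma(\frac32)$, so $c_sb_s\le\frac14(\frac32)^{2r}\sin(\pi r)$.

We bound the bracket in two ways. One is to apply Lemma 1 to $u_+$ and $u_-$. The other is to bound it by $\frac12(\|u/\Delta_+^s\|_{L^2}^2+\|u/\Delta_-^s\|_{L^2}^2)$ and apply Lemma 1 to $u$. These give
$$\langle u_+,u_-\rangle_s\le\kappa[u_+]_s[u_-]_s,\qquad\langle u_+,u_-\rangle_s\le\tfrac\kappa2[u]_s^2.$$
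Substituting into $[u]_s^2=[u_+]_s^2+[u_-]_s^2-2\langle u_+,u_-\rangle_s$ yields, respectively,
$$(1-\kappa^2)[u_+]_s^2\le[u]_s^2,\qquad[u_+]_s^2\le(1+\kappa)[u]_s^2.$$
Use the first when $\kappa<1/2$ and the second otherwise. This proves the scalar claim.

The squared seminorm adds over coordinates and ignores constants. A layer therefore multiplies $[\cdot]_s$ by at most $\sqrt m$ times its norm. Since $[\gamma]_s^2=\oint\|\gamma'\|^2$, this proves (7) for finite networks. Pointwise limits of $\Lambda$-Lipschitz maps are uniform on $\gamma$, so the Fourier coefficients converge, and Fatou's lemma gives the general case. ∎

Write $\mathcal D_h(u,v):=h(u)-h(v)-\nabla h(v)^T(u-v)$.

**Lemma 3.** *For $f\in\mathcal N(D,\Lambda)$, an ellipse $\gamma$ and $v\in\mathbb R^K$, set*
$$R_\gamma:=\oint J(\gamma;\gamma'),\qquad G_\gamma:=\oint\mathcal D_h(f\circ\gamma,v),\qquad Q_\gamma:=\frac{H\Lambda^2}2\oint\|\gamma'\|^2.$$
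*Then $R_\gamma\le G_\gamma^{r/s}(m^DQ_\gamma)^{1/s}$.*

*Proof.* Let $u=f\circ\gamma$ and $p=\nabla h(u)$. Both are Lipschitz, and $p'=\nabla^2h(u)u'$ almost everywhere. Parseval's identity and Hölder's inequality give
$$2R_\gamma=\oint (p')^Tu'\le[p]_{1-r}[u]_{1+r}\le[p]_0^r\,[p]_1^{1-r}\,[u]_s.$$
We bound the three factors.

- By (5) applied to $\mathcal D_h(\cdot,v)$, we have $[p]_0^2\le\oint\|p-\nabla h(v)\|^2\le2HG_\gamma$.
- Since $(\nabla^2h)^2\preceq H\nabla^2h$, we have $[p]_1^2\le2HR_\gamma$.
- By (7), we have $[u]_s^2\le2m^DQ_\gamma/H$.

Hence $R_\gamma^2\le G_\gamma^rR_\gamma^{1-r}m^DQ_\gamma$, which gives the claim. ∎

## B Proofs for the Implicit Regularization of NFM

### B.1 Proof of Theorem 1(a)

Since $\bar f_{ij}$ is a conditional mean, $G=\mathbb E\,\mathcal D_h(f(U),\bar f_{ij})$. Split $\mathcal R$ and $Q$ into their noise and mixing parts. We apply Lemma 3, with $v=\bar f_{ij}$, to two random ellipses.

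*Noise.* Define $\gamma(\theta)$ by replacing $\xi$ in $U$ with $\xi\cos\theta+\xi'\sin\theta$. Given $(i,j,t)$, the pair $(\gamma(\theta),\gamma'(\theta))$ has the law of $(U,V^{noise})$ for every $\theta$. As $f$ is Lipschitz, its derivative at $\gamma(\theta)$ along $\gamma'(\theta)$ exists for almost every $\theta$. So $\nabla f(U)V^{noise}$ exists almost surely. Taking expectations in Lemma 3 and using Hölder's inequality gives
$$\mathcal R^{noise}\le G^{r/s}(m^DQ^{noise})^{1/s}.\tag{8}$$

*Mixing.* The derivative $\nabla f(U)V^{mix}$ exists almost surely because $f(U)$ is Lipschitz in $t$ and $t$ has a density. Let $(X_1,X_2,X_3)$ be an independent uniform point of $S^2$. Then $X_1$ is uniform on $[-1,1]$ and $\mathbb E[X_2^2\mid X_1]=(1-X_1^2)/2$. Define $\gamma(\theta)$ by replacing $t$ in $U$ with
$$t(\theta):=\frac{t_-+t_+}2+\frac{t_+-t_-}2(X_1\cos\theta+X_2\sin\theta).$$
For each $\theta$, the triple $(t(\theta),t_-,t_+)$ has the law of $(t,t_-,t_+)$, and
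$$\mathbb E[t'(\theta)^2\mid t(\theta),t_-,t_+]=\tfrac12(t(\theta)-t_-)(t_+-t(\theta)).$$
Therefore $\mathbb ER_\gamma=\mathcal R^{mix}/c_\nu$, $\mathbb EQ_\gamma=Q^{mix}/c_\nu$ and $\mathbb EG_\gamma=G$. As before,
$$\mathcal R^{mix}\le(c_\nu G)^{r/s}(m^DQ^{mix})^{1/s}.\tag{9}$$

Add (8) and (9) and apply Hölder's inequality once more:
$$\mathcal R^{1+r}\le((1+c_\nu)G)^r\,m_r^D\,Q.$$
Rearranging and optimizing over $r$ proves the lower bound.

It remains to verify (3). For the first estimate, put $X=1+\log\rho$ and $1/r=2+1/X$. Then $1-2r\ge1/(3X)$, so $m_r\le19X^2$. Since $\rho^{1/X}\le e$ and $(19X^2)^{1/X}\le19$, we obtain $\Phi_D(\rho)\le e\,19^{3D}\rho^2X^{4D}$.

For the second, note that $\kappa_r\le8\pi r$ when $r\le1/4$. Hence
$$\log\Phi_D(\rho)\le\frac{\log\rho}r+128\pi^2Dr.$$
Take $r=\min\{1/4,\sqrt{(\log\rho)/D}\}$, or let $r\to0$ if $\rho=1$. ∎

### B.2 Proof of Theorem 1(b)

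Let $F$ be the distribution function of $t$. A Lipschitz function $\phi$ satisfies
$$\phi(t)-\mathbb E\phi(t)=\int_0^1\phi'(x)\big(1_{\{t>x\}}-\mathbb P(t>x)\big)\,dx.$$
The Minkowski and Cauchy–Schwarz inequalities give
$$\operatorname{Var}\phi(t)\le P_0\,\mathbb E[\omega(t)\phi'(t)^2],\qquad P_0:=\int_0^1\frac{F(1-F)}{\omega\nu}.$$

We check that $P_0$ is finite. With $\mu=\min\{\alpha,\beta\}$, we have $\nu(t)\asymp t^{\mu-1}(1-t)^\mu$. For $0<x<t<x'<1$, the definition of $\omega$ gives
$$\omega(t)\nu(t)\ge\frac{c_\nu}2(t-x)(x'-t)\min_{[x,x']}\nu.$$
For $t\le1/2$, use $[t/2,3/4]$ to get $\omega\nu\gtrsim t^{\max\{1,\mu\}}$, while $F\lesssim t^\mu$. For $t\ge1/2$, use $[1/4,(1+t)/2]$ to get $\omega\nu\gtrsim(1-t)^{\mu+1}\gtrsim1-F$. So the integral converges.

Put $P=\max\{1,P_0\}$. Variance is subadditive over the independent variables $t$ and $\xi$. Together with the Gaussian Poincaré inequality $\operatorname{Var}\phi(\xi)\le\mathbb E(\nabla\phi(\xi)\xi')^2$, this gives, for Lipschitz vector-valued $\psi$,
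$$\mathbb E\big\|\psi(U)-\mathbb E[\psi(U)\mid i,j]\big\|^2\le P\,\mathbb E\big[\|\nabla\psi(U)V^{mix}\|^2+\|\nabla\psi(U)V^{noise}\|^2\big].$$
The right side is at most $2PQ/H$ for $\psi=f$, and at most $2PH\mathcal R$ for $\psi=\nabla h\circ f$.

Let $p=\nabla h(f(U))$. By convexity and Cauchy–Schwarz,
$$G=\mathbb E[h(f(U))-h(\bar f_{ij})]\le\mathbb E\big[(p-\mathbb E[p\mid i,j])^T(f(U)-\bar f_{ij})\big]\le2P\sqrt{\mathcal RQ}.\qquad∎$$

### B.3 Proof of Proposition 1

After rescaling, $U=z_i+\epsilon e+\epsilon^2t\sigma_{mult}\xi^{mult}\odot(z_j-z_i)$, and the last term has conditional mean zero. Let $\psi$ be $C^2$ near $z_i$, with at most quadratic growth. Its second-order Taylor remainder at displacement $v$ is $o(\|v\|^2)$ near zero and $O(\|v\|^2)$ globally. Dominated convergence gives
$$\mathbb E[\psi(U)\mid i,j]=\psi(z_i)+\epsilon(\mathbb Et)\nabla\psi(z_i)(z_j-z_i)+\tfrac{\epsilon^2}2\mathbb E\big[\nabla^2\psi(z_i)[e,e]\mid i,j\big]+o(\epsilon^2).$$
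Taking $\psi=f$ and expanding $l(\bar f_{ij},y_i)$ gives the formula for $\bar L$. Taking $\psi=l(f(\cdot),y_i)$ gives (2), and subtraction gives $G$.

Finally, $J(U;V)\le H\Lambda^2\|V\|^2/2$, so dominated convergence applies to $\mathcal R/\epsilon^2$. The limit is $\tilde R_2$, because $\mathbb E\omega=\mathbb Et^2$ and $\xi'$ has the same centered law as $\xi$. ∎

## C Proof for the Robustness of NFM

Since $|e^{\mathrm iy}-1-\mathrm iy|\le2|y|^s$, Parseval's identity gives
$$\|u(\cdot+\theta)-u-\theta u'\|_{L^2}\le2|\theta|^s[u]_s.\tag{10}$$
The next lemma bounds the derivative carried by a unit that is close to switching.

**Lemma 4.** *For $u\in\mathcal P$ and $\tau>0$,*
$$\oint(u')^2\,1_{\{|u|\le\tau|u'|\}}\le\frac{100\,\tau^{2r}}{(1-2r)^2}[u]_s^2.$$

*Proof.* Put $E_\pm(x):=u(x\pm2\tau)-u(x)\mp2\tau u'(x)$. Suppose that $|u(x)|\le\tau|u'(x)|$ and that both $|E_\pm(x)|<\tau|u'(x)|$. Then $u(x+2\tau)$ and $u(x-2\tau)$ have strictly opposite signs. With $Z$ as in Lemma 2, this forces $\min\{\Delta_-(x),\Delta_+(x)\}<2\tau$. The integrand is thus at most
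$$\tau^{-2}(E_+^2+E_-^2)+(2\tau)^{2r}(u')^2(\Delta_-^{-2r}+\Delta_+^{-2r}),$$
where the second term is omitted if $u$ does not take both signs. By (10) and Lemma 1, the average is at most $(2\tau)^{2r}(32+18(1-2r)^{-2})[u]_s^2$. ∎

*Proof of Theorem 2.* Both losses pass to pointwise limits of $\Lambda$-Lipschitz networks by dominated convergence. So let $f$ be a finite network, with layer norms $\Lambda_1,\dots,\Lambda_D$.

Write $U=z+\sigma\zeta$, where $\zeta=\xi^{add}$ and $z$ depends on $(i,j,t,\xi^{mult})$. Let $\zeta'$ be an independent copy of $\zeta$, and set $\gamma(\theta)=z+\sigma(\zeta\cos\theta+\zeta'\sin\theta)$. Given $(i,z)$, the pair $(\gamma(\theta),\gamma'(\theta))$ has the law of $(U,\sigma\zeta')$ for every $\theta$. Almost surely, every unit is affine near $U$. Put
$$\tau:=\eta/\sigma,\qquad X:=m^{D/2}\Lambda\sigma\sqrt d.$$

*Step 1: linearization on the whole ball.* Let $\phi_\ell$ be the composition of the first $\ell$ layers, and let
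$$\mathcal E_\ell:=\max_{\|\delta\|\le\eta}\|\phi_\ell(U+\delta)-\phi_\ell(U)-\nabla\phi_\ell(U)\delta\|,\qquad \mathcal E_0=0.$$
Let $v_q$ be the coordinates of $W_\ell\phi_{\ell-1}+b_\ell$. The quantity $|(v+x)_+-v_+-1_{\{v>0\}}x|$ is at most $|x|$, and it vanishes when $|v|>|x|$. Since the ReLU is $1$-Lipschitz,
$$\mathcal E_\ell\le\Lambda_\ell\mathcal E_{\ell-1}+\|B_\ell\|\,\eta\sqrt{N_\ell},\qquad N_\ell:=\sum_q\|\nabla v_q(U)\|^2\,1_{\{|v_q(U)|\le\eta\|\nabla v_q(U)\|\}}.$$

Given $U$, the derivative $(v_q\circ\gamma)'(0)$ is distributed as $\sigma\|\nabla v_q(U)\|\chi$ with $\chi$ standard normal. Also $\mathbb E[\chi^21_{\{|\chi|\ge1\}}]\ge1/2$. Writing $u_q=v_q\circ\gamma$ and using Lemma 4 and (7), we get
$$\mathbb EN_\ell\le\frac2{\sigma^2}\sum_q\mathbb E\oint(u_q')^21_{\{|u_q|\le\tau|u_q'|\}}\le\frac{200\,\tau^{2r}}{(1-2r)^2}\|W_\ell\|^2(\Lambda_1\cdots\Lambda_{\ell-1})^2m^Dd.$$
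Unrolling the recursion yields
$$\sqrt{\mathbb E\mathcal E_D^2}\le\frac{15D}{1-2r}X\tau^s.\tag{11}$$

*Step 2: from worst-case to random directions.* Set $\theta:=\sqrt{\pi/2}\,\tau/a$ and
$$S:=l\big(f(U)+\theta\sigma\nabla f(U)\zeta',\,y_i\big).$$
For $\|\delta\|\le\eta$, define the weight $w:=1+a(\|\delta\|/\eta)\operatorname{sign}(\delta^T\zeta')$. It satisfies $0\le w\le1+a$, $\mathbb E_{\zeta'}w=1$ and $\mathbb E_{\zeta'}[w\theta\sigma\zeta']=\delta$. Jensen's inequality and $S\ge0$ give
$$\max_{\|\delta\|\le\eta}l(f(U)+\nabla f(U)\delta,y_i)\le(1+a)\,\mathbb E_{\zeta'}S.\tag{12}$$

*Step 3: comparison with the NFM loss.* By (5), the function $\sqrt{l(\cdot,y_i)}$ is $\sqrt{H/2}$-Lipschitz. Rotation invariance, (10) and (7) give
$$\mathbb E\|f(\gamma(\theta))-f(U)-\theta\sigma\nabla f(U)\zeta'\|^2\le4X^2\theta^{2s}.$$
Since $\mathbb E\,l(f(\gamma(\theta)),y_i)=L_n^{NFM(k)}$, Minkowski's inequality gives
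$$\sqrt{\mathbb ES}\le\sqrt{L_n^{NFM(k)}}+2\sqrt{H/2}\,X\theta^s.$$
Combining this with (11) and (12),
$$\sqrt{L^{adv}(\eta)}\le\sqrt{(1+a)L_n^{NFM(k)}}+\sqrt{H/2}\,X\Big(\frac\tau a\Big)^s\Big(2\sqrt2\,(\pi/2)^{3/4}+\frac{15D}{1-2r}\Big).$$
The last bracket is at most $19D/(1-2r)$, and $19/\sqrt2<14$. ∎

## D Proofs of the Optimality Results

Given $(i,j,t)$, the coordinates of $U$ are independent Gaussians. Their densities are at most $C_0$ everywhere and at least $c_0$ on $[-1,1]$. Here $C_0\ge1$ and $c_0>0$ depend only on the noise levels and $\max_i\|z_i\|_\infty$.

### D.1 Proof of Theorem 3

Suppose that $f$ applies a function $\phi$ with $|\phi|\le1$ to the first coordinate $U^1$. Then
$$\mathcal R\ge\tfrac12h''(1)\,\sigma_{add}^2\,\mathbb E\phi'(U^1)^2,\qquad G\le\tfrac18\mathbb E\phi(U^1)^2.\tag{13}$$

*The exponent.* Take $\phi=\operatorname{hat}_w$ with $w\le1$, which is one layer of norm $\sqrt{18}$. Then $Q$ is constant, $\mathcal R\gtrsim w$ and $G\lesssim w^3$. Choosing $w$ to be a large enough constant multiple of $1/\rho$ gives $S_D(\rho)\gtrsim\rho^2$.

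*The depth.* We use a symmetric form of the construction in [18]. On a bounded set, projection of $\mathbb R^2$ onto a half-plane through the origin is a layer of norm one. To implement it, rotate, apply the ReLU to one coordinate, pass the other through a ReLU with a large bias that is then subtracted, and rotate back.

Fix $N\ge2$, let $\vartheta=\pi/(2N)$, and start from $(x,0)$. For $a=1,\dots,N$, project onto the half-plane of polar angles $[a\vartheta,a\vartheta+\pi]$. Each step fixes the negative ray, turns the other ray by $\vartheta$, and shortens it by the factor $\cos\vartheta$. The $N$ mirror-image projections then fix the vertical ray and turn the negative ray onto it. These $2N$ layers compute $c_N|x|$, where
$$c_N=\cos^N\vartheta\ge e^{-N\vartheta^2}\ge e^{-3/N}.$$

Begin the network with the layer $(x+1)_+-(x-1)_+-1$, which has norm $2$ and range $[-1,1]$. Follow it with $q$ folds $x\mapsto c_N(|x|-A/2)$, where $[-A,A]$ is the current range. The result $\phi$ has depth $1+2Nq$ and norm product $2$. It satisfies $|\phi|\le(c_N/2)^q$, and $|\phi'|=c_N^q$ almost everywhere on $(-1,1)$. By (13), for a constant $C_1$ independent of $N$ and $q$,
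$$\mathcal R/G\gtrsim4^q,\qquad Q/\mathcal R\le C_1e^{6q/N}.$$

Take $C_1\ge1$ and put $x=\log(\rho/C_1)$. For large $\rho$, we have $\frac12\log\rho\le x\le\log\rho$. If $x>D$, the bound $S_D(\rho)\gtrsim\rho^2$ already suffices. Otherwise choose
$$N=\lceil2\sqrt{D/x}\rceil,\qquad q=\lfloor\sqrt{Dx}/12\rfloor.$$
Then $2Nq\le D/2$, so the depth is at most $D$. Also $6q/N\le x$, so $Q\le\rho\mathcal R$. Finally, $4^q\ge\frac14\exp(\sqrt{D\log\rho}/15)$. The two consequences follow from (3). ∎

### D.2 Proof of Theorem 4

We may assume that at least half of the labels are $0$, since otherwise we negate the network below. Set
$$T':=\frac{4T}{1-e^{-c_0}},\qquad C_2:=2\sqrt{18}\,C_0T'^2.$$
For $\Lambda\ge2C_2$, set
$$d':=\min\{d,\lfloor\Lambda/C_2\rfloor\},\qquad N:=\Big\lfloor\Big(\frac\Lambda{C_2d'}\Big)^{2/3}\Big\rfloor\ge1,\qquad w:=\frac1{2C_0T'd'N}.$$

The first layer outputs the vector $v(z)$ with entries
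$$\operatorname{hat}_w\big(z^q-(a-\tfrac12)/N\big),\qquad 1\le q\le d',\quad 1\le a\le N.$$
Its norm is $\sqrt{3N}\cdot\sqrt6$.

For the second layer, keep $d'N$ columns of a Hadamard matrix of order $n'\ge d'N$. Call the resulting rows $b_1,\dots,b_{n'}$, and let
$$\Psi(v):=\frac1{2n'}\sum_{p=1}^{n'}\big[(b_p^Tv)_++(-b_p^Tv)_+\big].$$
This layer has norm one, since the rows $\pm b_p/\sqrt{2n'}$ form an isometry and the output weights all equal $1/\sqrt{2n'}$. The entries of $b_p$ are $\pm1$ and $v=\frac1{n'}\sum_p(b_p^Tv)b_p$, so
$$\tfrac12\|v\|_\infty\le\Psi(v)\le\tfrac12\|v\|_1.$$

Define $f:=(T'/w)\,\Psi\circ v$. Its norm product is $C_2d'N^{3/2}\le\Lambda$. Each hat has expectation at most $C_0w^2$, so
$$L_n^{NFM(k)}\le\log2+\mathbb Ef(U)\le\log2+\frac{T'}{2w}\,d'NC_0w^2=\log2+\tfrac14<1.$$

Now let $\eta_0:=1/(2d'N)$. In each of the first $d'$ coordinates, the points within $\eta_0$ of a hat center form a subset of $[0,1]$ of length $1/d'$. Given $(i,j,t)$, some coordinate of $U$ lies in its set with probability at least $1-e^{-c_0}$. Moving that coordinate to the center makes $f\ge T'/2$. Since $l(u,0)\ge\max\{u,0\}$,
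$$L^{adv}(\eta_0)\ge\tfrac12(1-e^{-c_0})\,T'/2=T.$$
Finally, $\eta_0\le C_2^{2/3}(\Lambda^2d')^{-1/3}$ and $d'\ge\min\{d,\Lambda\}/(2C_2)$. The theorem follows with $C=2C_2$. ∎
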